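\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Log}{\mathcal{L}}
\newcommand{\PL}{\mathsf{PL}}
\newcommand{\SA}{\mathsf{SA}}
\newcommand{\Hull}{\mathsf{H}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ite}[3]{\mathsf{if}\ #1\ \mathsf{then}\ #2\ \mathsf{else}\ #3}
\newcommand{\while}[2]{\mathsf{while}\ #1\ \mathsf{do}\ #2}
\renewcommand{\phi}{\varphi}

\title{Weak Completeness of Real-Valued\\ Coalgebraic Dynamic Logics of While Programs}
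\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a completeness theorem for coalgebraic dynamic logics with loops and truth values in $[0,1]$. Programs are while programs whose guards are Boolean combinations of primitive tests, and atomic actions are coalgebras for a monad with a monotone predicate lifting. Under a geometric condition that we call tameness, every sound and one-step complete modal logic becomes weakly complete once the program axioms and Park's induction rule are added. Derivations are finite and establish exact values. With semialgebraic connectives, the subdistribution monad is tame. With continuous piecewise linear connectives, so are the monads for subdistributions and for finitely branching Markov decision processes, stochastic games and weighted systems. For subdistributions and piecewise linear connectives, the same calculus also derives every consequence of a global premise that holds with a positive margin, up to an arbitrarily small loss in the conclusion. No sound, recursively enumerable calculus does this if the margin is dropped, or if probabilistic choice is added to the programs.
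\end{abstract}

\section{Introduction}

In Propositional Dynamic Logic (PDL) \cite{FL}, unfolding and induction prove everything that is true of iteration \cite{KP}. Hansen and Kupke \cite{HK} recast this proof in terms of a monad and a two-valued predicate lifting, and proposed to carry it over to probabilistic and weighted systems by means of many truth values. Completeness is now known for versions of PDL with finitely many values \cite{Sed}. At the coalgebraic level it is known for finitely many values and programs without iteration, by work of Hansen and Poiger \cite{HP}. They leave iteration open, and regard infinite algebras of truth values as currently out of reach. Probabilistic programs need both, because the meaning of a loop is a limit of expectations.

We prove a generic completeness theorem \emph{with loops and with real truth values} (Theorem~\ref{thm:main}). It applies to while programs with Boolean guards, over any monad that is \emph{tame}. Tameness says that definable subsets of $[0,1]^m$ generate definable subalgebras, and that these can be carved out of the cube by finitely many concave bounds. Each bound becomes an invariant for Park's induction rule. The instances include a version of Kozen's probabilistic PDL \cite{Koz} for while programs in which expectations may be combined by arbitrary semialgebraic functions, such as products and threshold comparisons. With piecewise linear connectives they also include finitely branching Markov decision processes, stochastic games and weighted systems.

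For subdistributions and piecewise linear connectives we then treat consequence from a global premise. Here we prove completeness up to an arbitrarily small loss, provided that the premise holds with a positive margin (Theorem~\ref{thm:global}). For this logic, neither the margin nor the absence of a probabilistic choice operator can be dispensed with (Theorem~\ref{thm:limits}). Guards that inspect probabilities are excluded throughout. They would express the until operator of PCTL, a logic with no complete proof system \cite{CK}.

The closest earlier work concerns the probabilistic case. Kozen \cite{Koz} gave a sound calculus with an induction rule, and a decision procedure for linear inequalities over while programs. Feldman \cite{Fel} proved decidability of a related logic that contains the theory of the real field. Without loops, completeness for expectations and lattice operations is due to Furber, Mardare and Mio \cite{FMM}, who use an infinitary rule and name fixpoints as the next goal; Lucas and Mio \cite{LM} show that free modal Riesz spaces satisfy that rule. There are complete calculi for \emph{equivalence} of probabilistic programs \cite{PGKAT,RS} and for two-valued flat coalgebraic fixpoint logics \cite{SV}, and a PDL with costs is studied in \cite{MP}. We know of no earlier completeness theorem for a finitary propositional calculus of inequalities between expectations of loops.

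\section{Real-Valued Coalgebraic Dynamic Logic}

\subsection{Connectives and modalities}

We write $I=[0,1]$ and order $I^m$ coordinatewise.

\begin{definition}[Base]
Let $\mathcal B$ be a set of functions $I^m\to I$ ($m\ge0$), called \emph{connectives}, that contains the projections, the constant $0$ and the \L ukasiewicz implication $\min(1,1-x+y)$, and is closed under composition. A set is \emph{definable} if it equals $c^{-1}(1)$ for a connective $c$. We call $\mathcal B$ a \emph{base} if the image of a definable set under a tuple of connectives is definable.
\end{definition}

Every base contains $\neg x=1-x$, $\wedge=\min$ and $\vee=\max$. The order and the equality on $I$ are definable, and definable sets are closed under finite unions, intersections and products. Two bases will be used.
\begin{itemize}
\item $\PL$ consists of the continuous piecewise linear functions with finitely many affine pieces and rational coefficients. Its definable sets are the finite unions of rational polytopes.
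\item $\SA$ consists of all functions, continuous or not, that are first-order definable without parameters in the real field. Its definable sets are the sets that are definable in the same way.
\end{itemize}

We fix a base, a monad $(T,\eta,\mu)$ on sets, and a predicate lifting $\lambda_X\colon I^X\to I^{TX}$. We abbreviate $\lambda_X(f)(t)$ to $t(f)$, so that naturality reads $(Tg(t))(f)=t(f\circ g)$. Our standing assumptions are:
\begin{itemize}
\item $\lambda$ is monotone: $f\le g$ implies $t(f)\le t(g)$;
\item its transpose is a monad morphism: $\eta(s)(f)=f(s)$ and $\mu(\Theta)(f)=\Theta(t\mapsto t(f))$;
\item every $TX$ has an element $\bot$ with $\bot(f)=0$ for all $f$.
\end{itemize}
For $f\colon X\to I^m$ we compute $t(f)\in I^m$ coordinatewise.

\begin{definition}[Hull]
The \emph{hull} of $R\subseteq I^m$ is $\Hull R=\{t(\iota)\mid t\in TR\}$, where $\iota\colon R\to I^m$ is the inclusion. A set $C$ is \emph{$T$-convex} if $\Hull C=C$.
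\end{definition}

By naturality, $t(f)\in\Hull R$ whenever $f$ takes its values in $R$. The laws for $\eta$ and $\mu$ give $R\subseteq\Hull R=\Hull\Hull R$, and $\bot$ gives $0\in\Hull R$.

\begin{example}\label{ex:monads}
Let $\D$ be the monad of discrete subdistributions, with $t(f)=\sum_s t(s)f(s)$. A convex subset of $I^m$ is closed under countable convex combinations. Hence the $\D$-convex sets are the convex sets that contain $0$.

Any set $\Sigma$ of monotone operations on $I$ with $0\in\Sigma$ yields another example. Let $TX$ consist of the $\Sigma$-terms over $X$ modulo the equations true in $I$, and let $t(f)$ be the value of the term. Hulls are then generated subalgebras. From $0$ and the operations $rx+(1-r)y$ ($r\in I$) we obtain monads $\D_{\max}$, $\D_{\min}$ and $\mathcal G$ by adding $\max$, $\min$, or both. They describe finitely branching Markov decision processes, with optimal or worst-case expectation, and turn-based stochastic games. From $0$, $\max$ and the operations $\max(0,x-r)$ ($r\in I$) we obtain a monad $\mathcal W$ for finitely branching weighted systems, in which the cost of a transition is subtracted from the payoff.
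\end{example}

\subsection{Programs and their semantics}

We take countably infinite sets of real-valued variables $p$, primitive tests $e$ and atomic actions $a$. A \emph{guard} $b$ is a combination of primitive tests by $\neg,\wedge,\vee$. Formulas and programs are given by
\[
\begin{array}{rcl}
\phi&::=&p\mid e\mid c(\phi_1,\dots,\phi_m)\mid\dia\alpha\phi\qquad(c\text{ a connective}),\\
\alpha&::=&a\mid b?\mid\alpha;\alpha\mid\ite b\alpha\alpha\mid\while b\alpha .
\end{array}
\]
For definable $R=c^{-1}(1)$ we write $\vec\phi\in R$ for the formula $c(\vec\phi)$. Equations and non-strict inequalities are special cases. We put $\cond(b,x,y)=(b\wedge x)\vee(\neg b\wedge y)$.

\begin{definition}[Semantics]
A \emph{model} consists of a set $X$, a coalgebra $\gamma_a\colon X\to TX$ for each $a$, and functions $\sem p\colon X\to I$ and $\sem e\colon X\to\{0,1\}$. Connectives act pointwise, and $\sem{\dia\alpha\phi}=\sem\alpha\sem\phi$, where the monotone maps $\sem\alpha\colon I^X\to I^X$ are given by
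\[
\begin{array}{c}
(\sem af)(s)=\gamma_a(s)(f),\qquad\sem{b?}f=\sem b\wedge f,\qquad\sem{\alpha;\beta}f=\sem\alpha\sem\beta f,\\[1mm]
\sem{\ite b\alpha\beta}f=\cond(\sem b,\sem\alpha f,\sem\beta f),\\[1mm]
\sem{\while b\alpha}f=\text{the least fixpoint of }g\mapsto\cond(\sem b,\sem\alpha g,f).
\end{array}
\]
A model \emph{validates} $\phi$ if $\sem\phi=1$ at every state. We write $\Gamma\models\phi$ if every model that validates all of $\Gamma$ validates $\phi$.
\end{definition}

For $\D$, the value of $\dia\alpha\phi$ is the expectation of $\phi$ after running $\alpha$, with non-termination counted as $0$. Unlike \cite{HK}, we do not need joins on $TX$.

\subsection{The calculus}

A \emph{modal logic} $\Log_\Diamond$ is a set of rules, each with finitely many premises or none, over the real-valued variables, the connectives and one modality $\Diamond$. It is \emph{sound} if its rules preserve validity in every model.

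\begin{definition}[Dynamic calculus]
The calculus $\Log$ over $\Log_\Diamond$ has the substitution instances of $\Log_\Diamond$ with $\dia a$ for $\Diamond$, the axioms
\[
\begin{array}{c}
\dia{b?}\phi=b\wedge\phi,\qquad\dia{\alpha;\beta}\phi=\dia\alpha\dia\beta\phi,\\[1mm]
\dia{\ite b\alpha\beta}\phi=\cond(b,\dia\alpha\phi,\dia\beta\phi),\qquad
\dia\omega\phi=\cond(b,\dia\alpha\dia\omega\phi,\phi),
\end{array}
\]
where $\omega=\while b\alpha$, and the rules
\[
\frac{\phi\le\psi}{\dia\alpha\phi\le\dia\alpha\psi}\ (\mathrm{Mon})\qquad
\frac{\cond(b,\dia\alpha\psi,\phi)\le\psi}{\dia\omega\phi\le\psi}\ (\mathrm{Park})\qquad
\frac{\psi_1\ \cdots\ \psi_k}{\psi}\ (\mathrm{Prop}).
\]
The rule (Prop) applies if every \emph{assignment} that gives all $\psi_i$ the value $1$ also gives $\psi$ the value $1$. An assignment gives values in $\{0,1\}$ to primitive tests, and values in $I$ to variables and to formulas that begin with a modality. We write $\Gamma\vdash\phi$ if $\phi$ has a finite derivation from $\Gamma$.
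\end{definition}

The rule (Prop) takes the place of propositional tautologies and modus ponens. For $\PL$ and $\SA$ its instances are decidable by Tarski's theorem.

\begin{definition}[One-step completeness]
The logic $\Log_\Diamond$ is \emph{one-step complete} if, for every definable $T$-convex set $C$, the rule
\[
\frac{(p_1,\dots,p_m)\in C}{(\Diamond p_1,\dots,\Diamond p_m)\in C}\ (\mathrm{Conv})
\]
is derivable from $\Log_\Diamond$, (Prop) and (Mon).
\end{definition}

The rules (Conv) themselves form a sound and one-step complete logic. Often much less will do.

\begin{example}\label{ex:midpoint}
For $\D$ and $\PL$, the two sound axioms $\Diamond0=0$ and $\Diamond\frac{p+p'}2=\frac{\Diamond p+\Diamond p'}2$ are one-step complete. A rational polytope in $I^m$ that contains $0$ is given by inequalities $\sum n_ip_i\le n_0\cdot1+\sum n'_ip_i$ with natural coefficients. After division by a large power of $2$, both sides are iterated midpoints of $0$, $1$ and the $p_i$. Now apply (Mon), the two axioms and $\Diamond1\le1$.
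\end{example}

\begin{proposition}\label{prop:sound}
If $\Log_\Diamond$ is sound, then $\Gamma\vdash\phi$ implies $\Gamma\models\phi$.
\end{proposition}
\begin{proof}
The program axioms restate the semantics, and each state determines an assignment. The rule (Mon) is sound because $\sem\alpha$ is monotone. The rule (Park) is sound because a least fixpoint lies below every prefixed point.
\end{proof}

\subsection{Tame monads}

\begin{definition}[Cut, Tameness]
Let $D\subseteq I^m$ be $T$-convex. A connective $\psi\colon I^m\to I$ is \emph{concave on $D$} if $t(\psi\circ f)\le\psi(t(f))$ for all $f\colon X\to D$ and $t\in TX$. In that case each set $\{x\in D\mid x_k\le\psi(x)\}$ is a \emph{cut} of $D$. We call $T$ \emph{tame} over the base if
\begin{enumerate}
\item the hull of every definable set is definable, and
\item every definable $T$-convex subset of $I^m$ is obtained from $I^m$ by finitely many successive cuts.
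\end{enumerate}
\end{definition}

A cut is again $T$-convex, by monotonicity. The next lemma is our main source of cuts.

\begin{lemma}\label{lem:cuts}
Let $E\subseteq\{(x,y)\in I^m\times I^m\mid y\le x\}$ be definable and $T$-convex, with compact fibres $\{y\mid(x,y)\in E\}$. Suppose that the base is $\SA$, or that it is $\PL$ and $E$ is a polytope. Then $\{x\mid(x,x)\in E\}$ is obtained from the first projection of $E$ by $m$ cuts.
\end{lemma}
\begin{proof}
Let $E_k=\{(x,y)\in E\mid y_i=x_i\text{ for all }i\le k\}$, and let $D_k$ be its first projection. These sets are $T$-convex. For $x\in D_{k-1}$ put $\psi_k(x)=\max\{y_k\mid(x,y)\in E_{k-1}\}$. Then $D_k=\{x\in D_{k-1}\mid x_k\le\psi_k(x)\}$.

Given $f\colon X\to D_{k-1}$, choose a maximising $y=g(s)$ for each $f(s)$. Then $(t(f),t(g))\in E_{k-1}$, so $t(\psi_k\circ f)=t(g)_k\le\psi_k(t(f))$. It remains to extend $\psi_k$ to a connective. Over $\SA$ we extend it by $0$. Over $\PL$ its graph is the upper boundary of a rational polytope, so $\psi_k$ is a minimum of finitely many rational affine functions, and we truncate this minimum to $I$.
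\end{proof}

\begin{proposition}\label{prop:pl}
The monads $\D$, $\D_{\max}$, $\D_{\min}$, $\mathcal G$ and $\mathcal W$ are tame over $\PL$.
\end{proposition}
\begin{proof}
The closure of $K\subseteq I^m$ under binary maxima is
\[
K^\vee=\{x\in I^m\mid\text{for each $i$ there is $y\in K$ with $y\le x$ and $y_i=x_i$}\}.
\]
This set is definable if $K$ is, and a polytope if $K$ is. The same holds for the closure $K^\wedge$ under minima. Let $R$ be definable, and let $K$ be the convex hull of $R\cup\{0\}$. For the first four monads, $\Hull R$ is the rational polytope $K$, $K^\vee$, $K^\wedge$ or $(K^\vee)^\wedge$, respectively; the last set is a sublattice by distributivity. For $\mathcal W$, the hull is $J^\vee$, where $J$ consists of $0$ and the vectors $\max(0,y-r)$ with $y\in R$ and $r\in I$. So hulls are definable.

Now let $C$ be definable and $T$-convex. For the first four monads $C$ is a polytope that contains $0$, and Lemma~\ref{lem:cuts} applies to $E=\{(x,y)\in I^m\times C\mid y\le x\}$.

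For $\mathcal W$, the set $C$ is compact and closed under maxima, so it has a greatest element $P(x)$ below each $x\in I^m$. If $\|x-x'\|_\infty\le r$, then $\max(0,P(x)-r)$ is an element of $C$ below $x'$. Hence $P$ is nonexpansive. It is also definable in linear arithmetic, so its coordinates $P_k$ are connectives. Since $t(P\circ f)$ is an element of $C$ below $t(f)$, each $P_k$ is concave on $I^m$. The cuts $x_k\le P_k(x)$ leave exactly $C$.
\end{proof}

Over $\SA$, convex sets need not be closed, and their faces must be treated in turn.

\begin{proposition}\label{prop:sa}
The monad $\D$ is tame over $\SA$.
\end{proposition}
\begin{proof}
Hulls are definable by Carath\'eodory's theorem. For a convex set $D$ and $x\in D$, let $F_D(x)$ be the face of $D$ that has $x$ in its relative interior. We use three facts from \cite[\S\S6, 18]{Roc}. Every face $F$ satisfies $F=D\cap\overline F$. A convex subset of $D$ with $x$ in its relative interior lies in $F_D(x)$. A convex set and its closure have the same relative interior.

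Let $0\in C\subseteq D\subseteq I^m$, with $C$ and $D$ definable and convex. Let $E$ be obtained from the convex set
\[
\{(rc+(1-r)d,\ rc)\mid r\in I,\ c\in C,\ d\in D\}
\]
by closing each fibre. Then $E$ is definable and convex, contains $0$, and projects onto $D$. By Lemma~\ref{lem:cuts}, the set $D'=\{x\mid(x,x)\in E\}$ is obtained from $D$ by cuts. It contains $C$.

\emph{Claim 1: If $x\in D'$ and $F=F_D(x)$, then $x\in\overline{C\cap F}$.}
This is clear for $x=0$. Otherwise $x=r_nc_n+(1-r_n)d_n$ with $r_nc_n\to x$, and we may assume $0<r_n\to r$. Since $F$ is a face, $c_n\in F$. If $r=1$, then $c_n\to x$. If $r<1$, then eventually $d_n\in F$, and $d_n\to0$. So $0\in D\cap\overline F=F$, and therefore $r_nc_n\in C\cap F$.

\emph{Claim 2: If $x\in D'\setminus C$, then $\dim F_{D'}(x)<\dim F_D(x)$.}
Put $F=F_D(x)$. We have $F_{D'}(x)\subseteq F$. If the dimensions agree, then $D'$ contains a neighbourhood of $x$ in the relative interior of $F$. By Claim~1 this neighbourhood lies in $\overline{C\cap F}$. Then $x$ is in the relative interior of $\overline{C\cap F}$, and hence in $C$.

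Starting from $D=I^m$, we therefore reach $C$ after $m+1$ passages from $D$ to $D'$.
\end{proof}

\section{Weak Completeness}

In this section $T$ is tame, and $\Log_\Diamond$ is sound and one-step complete. We show that the calculus proves an exact description of the set of joint values of any tuple of formulas.

A set $Q$ of formulas is \emph{closed} if it is closed under subformulas and under the following rewrite steps, taken without their side conditions. Here $\omega=\while b\alpha$.
\[
\begin{array}{ll}
\dia{b?}q\leadsto q\ \text{ if }\ell\models b,&\dia{\alpha;\beta}q\leadsto\dia\alpha\dia\beta q,\\[1mm]
\dia{\ite b\alpha\beta}q\leadsto\dia\alpha q\ \text{ if }\ell\models b,\quad&\dia{\ite b\alpha\beta}q\leadsto\dia\beta q\ \text{ if }\ell\not\models b,\\[1mm]
\dia\omega q\leadsto\dia\alpha\dia\omega q\ \text{ if }\ell\models b,&\dia\omega q\leadsto q\ \text{ if }\ell\not\models b.
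\end{array}
\]
As for the Fischer--Ladner closure, every finite set lies in a finite closed set. We fix a finite closed $Q$. An \emph{atom} $\ell$ is a conjunction of literals that decides all primitive tests occurring in $Q$. We write $\Gamma\vdash_\ell\phi$ for $\Gamma\vdash\neg\ell\vee\phi$.

Given $\ell$, rewriting a formula $q\in Q$ at its head is deterministic and has one of three outcomes. It may reach $\dia aq'$ with $a$ atomic; then $q$ \emph{steps}, and we write $q\xrightarrow{\ell,a}q'$. It may reach a formula $\chi$ that does not begin with a modality; then $q$ \emph{halts with} $\chi$. Otherwise it gets stuck or continues forever, and $q$ \emph{fails}. In the first two cases the program axioms give $\vdash_\ell q=\dia aq'$ and $\vdash_\ell q=\chi$.

\subsection{Induction for tuples of formulas}

\begin{lemma}[Simultaneous induction]\label{lem:ind}
Let $(\theta_q)_{q\in Q}$ be formulas. Suppose that $\Gamma\vdash_\ell\chi\le\theta_q$ whenever $q$ halts with $\chi$ under $\ell$, and that $\Gamma\vdash_\ell\dia a\theta_{q'}\le\theta_q$ whenever $q\xrightarrow{\ell,a}q'$. Then $\Gamma\vdash q\le\theta_q$ for all $q\in Q$. Moreover, $\vdash_\ell q=0$ whenever $q$ fails under $\ell$.
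\end{lemma}
\begin{proof}
Let $\hat\theta_q=\bigvee_\ell(\ell\wedge o_{q,\ell})$, where $o_{q,\ell}$ is $\dia a\theta_{q'}$, $\chi$ or $0$ according to the outcome of $q$ under $\ell$. All inequalities below are derived from $\Gamma$. By hypothesis, $\hat\theta_q\le\theta_q$. We show by induction on $\alpha$ that
\[
\dia\alpha\hat\theta_q\le\hat\theta_{\dia\alpha q}\qquad\text{whenever }\dia\alpha q\in Q .
\]
For atomic $a$ we have $\dia a\hat\theta_q\le\dia a\theta_q=\hat\theta_{\dia aq}$. In the other cases we use that a rewrite step does not change the outcome. Thus $\hat\theta_{\dia{b?}q}=b\wedge\hat\theta_q$, and
\[
\dia\alpha\dia\beta\hat\theta_q\le\dia\alpha\hat\theta_{\dia\beta q}\le\hat\theta_{\dia\alpha\dia\beta q}=\hat\theta_{\dia{\alpha;\beta}q}.
\]
For a conditional we apply the induction hypothesis to both branches. For $\omega=\while b\alpha$ we have
\[
\cond(b,\dia\alpha\hat\theta_{\dia\omega q},\hat\theta_q)\le\cond(b,\hat\theta_{\dia\alpha\dia\omega q},\hat\theta_q)=\hat\theta_{\dia\omega q},
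\]
and (Park) applies.

If $\chi$ does not begin with a modality, then $\hat\theta_\chi=\chi$. Induction on the number of leading modalities now gives $q\le\hat\theta_q\le\theta_q$. The last assertion follows from $q\le\hat\theta_q$ for the choice $\theta_q=q$ and $\Gamma=\emptyset$.
\end{proof}

For tuples we write $\vec q\xrightarrow{\ell}\vec q\,'$ if there is a single action $a$ with $q_i\xrightarrow{\ell,a}q'_i$ for all $i$. We call this a \emph{joint step}. The next lemma is a form of Scott induction. Tameness lets us derive it from (Park), one cut at a time.

\begin{lemma}[Invariance]\label{lem:inv}
Let $C\subseteq I^m$ be definable and $T$-convex, and let $\mathcal R\subseteq Q^m$. Suppose that for each $\vec q\in\mathcal R$ and each atom $\ell$,
\[
\text{(a)}\ \ \vec q\xrightarrow{\ell}\vec q\,'\text{ for some }\vec q\,'\in\mathcal R,\qquad\text{or}\qquad\text{(b)}\ \ \Gamma\vdash_\ell\vec q\in C.
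\]
Then $\Gamma\vdash\vec q\in C$ for all $\vec q\in\mathcal R$.
\end{lemma}
\begin{proof}
We follow a sequence of cuts from $I^m$ to $C$. Suppose that $\Gamma\vdash\vec q\in D$ for all $\vec q\in\mathcal R$, and that the next cut is $\{x\in D\mid x_k\le\psi(x)\}\supseteq C$. Put
\[
\theta_q=q\wedge\bigwedge\{\psi(\vec q)\mid\vec q\in\mathcal R,\ q_k=q\}.
\]
It suffices to check the hypotheses of Lemma~\ref{lem:ind}, since that lemma then gives $\Gamma\vdash q_k\le\psi(\vec q)$ for all $\vec q\in\mathcal R$.

If $q$ halts with $\chi$ under $\ell$, then (b) holds for every $\vec q\in\mathcal R$ with $q_k=q$. Hence $\Gamma\vdash_\ell\theta_q=q=\chi$.

Now let $q\xrightarrow{\ell,a}q'$. We have $\vdash_\ell\dia a\theta_{q'}\le\dia aq'=q$. Consider a conjunct $\psi(\vec q)$ of $\theta_q$. In case (b) we have $\Gamma\vdash_\ell q\le\psi(\vec q)$. In case (a) we apply (Conv) to the set $\{(x,z)\in D\times I\mid z\le\psi(x)\}$, which is $T$-convex because $\psi$ is concave on $D$. It provably contains $(\vec q\,',\psi(\vec q\,'))$, so
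\[
\Gamma\vdash_\ell\ \dia a\theta_{q'}\le\dia a\psi(\vec q\,')\le\psi(\dia a\vec q\,')=\psi(\vec q).
\]
Thus $\Gamma\vdash_\ell\dia a\theta_{q'}\le\theta_q$.
\end{proof}

\subsection{Ranges of formulas}

The \emph{range} $R(\vec q)\subseteq I^m$ of $\vec q\in Q^m$ is the set of its values at all states of all models. We write $R_\ell(\vec q)$ for the values at states that satisfy $\ell$.

Variables and primitive tests have \emph{rank} $1$. The rank of $c(\vec\phi)$ is one more than the sum of the ranks of the $\phi_i$, and $\dia\alpha\phi$ has the rank of $\phi$. The rank of a tuple is the sum of the ranks of its entries. Joint steps preserve rank.

The \emph{$\ell$-expansion} of $q$ is defined by recursion on rank. It is $0$ if $q$ fails, and $\dia aq'$ if $q\xrightarrow{\ell,a}q'$. If $q$ halts with $p$, with $e$ or with $c(\vec\phi)$, it is $p$, the truth value of $e$ under $\ell$, or $c$ applied to the expansions of the $\phi_i$. By Lemma~\ref{lem:ind}, $q$ provably equals its expansion under $\ell$.

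\begin{lemma}[Range lemma]\label{lem:range}
For every non-empty tuple $\vec q$ over $Q$, the set $R(\vec q)$ is definable and $\vdash\vec q\in R(\vec q)$.
\end{lemma}
\begin{proof}
Expanding all entries and grouping the modal formulas by action gives
\begin{equation}\label{eq:exp}
\vdash_\ell\ \vec q=F(\vec p,\dia{a_1}\vec q^{\,1},\dots,\dia{a_r}\vec q^{\,r}).
\end{equation}
Here $F$ is a tuple of connectives, $\vec p$ lists $d$ distinct variables, and the $a_j$ are distinct. We claim that
\begin{equation}\label{eq:range}
R_\ell(\vec q)=F\bigl(I^d\times\Hull R(\vec q^{\,1})\times\dots\times\Hull R(\vec q^{\,r})\bigr).
\end{equation}
The inclusion from left to right follows from soundness. For the converse, take $t_j\in T(R(\vec q^{\,j}))$ for each $j$. For every point of $R(\vec q^{\,j})$ choose a model and a state that realises it. Form the disjoint union of these models, and let $i_j$ send each point to its chosen state. Add a state that satisfies $\ell$, has the desired values of $\vec p$, and has transition $Ti_j(t_j)$ for $a_j$ and $\bot$ for all other actions. Values at the old states do not change: restriction to a summand commutes with each $\sem a$ and preserves all joins, so it also commutes with least fixpoints. The new state therefore realises the desired point.

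We now use induction on rank. Suppose first that $\vec q$ has no joint step under $\ell$. Then some entry halts or fails, or two entries step with different actions. In each case every $\vec q^{\,j}$ has smaller rank than $\vec q$. By the induction hypothesis, tameness and \eqref{eq:range}, the set $R_\ell(\vec q)$ is definable. By (Conv) and \eqref{eq:exp},
\begin{equation}\label{eq:local}
\vdash_\ell\vec q\in R_\ell(\vec q).
\end{equation}

Next, let $\mathcal R$ consist of the tuples reachable from $\vec q$ by zero or more joint steps. Let $C$ be the hull of the union of the sets $R_\ell(\vec r)$ such that $\vec r\in\mathcal R$ has no joint step under $\ell$. It is definable, and Lemma~\ref{lem:inv} gives $\vdash\vec q\in C$. By soundness, $\Hull R(\vec q)\subseteq C$. On the other hand, if $\vec r\xrightarrow{\ell}\vec r\,'$, then \eqref{eq:range} reads $R_\ell(\vec r)=\Hull R(\vec r\,')$, so $R(\vec r\,')\subseteq R(\vec r)$. Hence $C\subseteq\Hull R(\vec q)$.

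So for every tuple $\vec q$ of the current rank, $\Hull R(\vec q)$ is definable and $\vdash\vec q\in\Hull R(\vec q)$. If $\vec q\xrightarrow{\ell}\vec q\,'$, we apply this to $\vec q\,'$. Then $R_\ell(\vec q)=\Hull R(\vec q\,')$ is definable, and (Conv) gives \eqref{eq:local} in this case too. Taking the union over all atoms finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be tame over the base, and let $\Log_\Diamond$ be sound and one-step complete. Then a formula is derivable in $\Log$ if and only if every model validates it.
\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop:sound}. If $\phi$ is valid, then $R(\phi)=\{1\}$, and Lemma~\ref{lem:range} gives $\vdash\phi$.
\end{proof}

\begin{corollary}
The calculus $\Log$ is sound and weakly complete for
(i) $\D$ over $\PL$, with the two modal axioms of Example~\ref{ex:midpoint};
(ii) $\D$ over $\SA$, with the rules (Conv);
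(iii) $\D_{\max}$, $\D_{\min}$, $\mathcal G$ and $\mathcal W$ over $\PL$, with the rules (Conv).
In each case the rules of the calculus and the set of valid formulas are decidable, and every value of a formula is attained in a finite model.
\end{corollary}
\begin{proof}
Completeness follows from Propositions~\ref{prop:pl} and~\ref{prop:sa}. Their proofs describe hulls effectively by first-order formulas over the reals, and the proof of Lemma~\ref{lem:range} then does the same for ranges. Tarski's theorem decides whether $\Hull C=C$ and whether $R(\phi)=\{1\}$. For these monads, each point of $\Hull R$ lies in the hull of a finite subset of $R$. So the proof of Lemma~\ref{lem:range} also works with ranges taken over finite models, and by soundness the two kinds of range agree.
\end{proof}

\section{Global Premises}

We now work with $\D$, the base $\PL$ and the axioms of Example~\ref{ex:midpoint}. A global premise creates new obligations at every state, so induction on rank is no longer available. Fix formulas $\xi,\phi$ and rationals $r,u\in I$, and put $\Gamma=\{\xi\ge r\}$. Most of this section is spent on the following statement.

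\begin{proposition}\label{prop:model}
If $\Gamma\nvdash\phi\ge u$, then for every $\varepsilon>0$ there is a finite model with $\sem\xi\ge r-\varepsilon$ at all states and $\sem\phi\le u+\varepsilon$ at some state.
\end{proposition}

Rounding values to a grid causes an error at every step, and a loop may run for arbitrarily many steps. We will require the value of a formula to be preserved in the mean only between certain checkpoints, whose expected number is bounded. The requirements form a linear system. A solution yields a model, and a certificate of unsolvability yields a derivation.

Three ideas are borrowed from elsewhere. Linear flow constraints are used in this way for multi-objective Markov decision processes \cite{EKVY}. Checkpoints placed where a value leaves a small interval occur in the construction of consistent price systems \cite{GRS}. Pending formulas are ordered by age, in the manner of appearance records \cite{GH}.

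\subsection{Types and fair flows}

Let $Q\ni\xi,\phi$ be finite and closed, and put $n=|Q|$. Let $A$ be a finite non-empty set of actions that includes those in $Q$. Let $Z$ consist of the variables in $Q$ and the formulas $\dia aq$ with $a\in A$ and $q\in Q$. The $\ell$-expansion of $q$ is a connective applied to $Z$. Let $L\ge1$ be a Lipschitz constant for all these connectives in the maximum norm. For a positive integer $K$, to be chosen at the end, put
\[
\delta=1/K,\qquad G=(K+1)K^2,\qquad M=6G\cdot2^n,\qquad\zeta=\delta/M .
\]
Let $h$ be the reciprocal of a positive integer, with $Lh\le\zeta/4$.

A \emph{type} $\tau$ consists of an atom $\ell_\tau$ and values $\tau(z)\in h\mathbb Z\cap I$ for $z\in Z$. For $q\in Q$, let $\tau(q)$ be the resulting value of the $\ell_\tau$-expansion of $q$. An assignment is \emph{near} $\tau$ if it satisfies $\ell_\tau$ and $|z-\tau(z)|<h$ for all $z\in Z$. Not being near $\tau$ is expressed by a formula, and we call $\tau$ \emph{refuted} if $\Gamma$ derives this formula. Let $S$ be the set of unrefuted types.

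When we apply (Prop), we may restrict attention to assignments that satisfy $\Gamma$, the expansion equations and the refutations. Every such assignment is near some $\tau\in S$, and an assignment of this kind near $\tau$ has $|q-\tau(q)|\le\zeta/4$ for all $q\in Q$. Under the hypothesis of Proposition~\ref{prop:model} it follows that
\begin{equation}\label{eq:types}
\tau(\xi)\ge r-\zeta/4\ \text{ for all }\tau\in S,\qquad\tau(\phi)<u+\zeta/4\ \text{ for some }\tau\in S.
\end{equation}

\begin{definition}[Position, Node, Block]
A \emph{position} $\pi=(\tau,a,\vec q)$ consists of $\tau\in S$, $a\in A$ and an enumeration $\vec q=(q_1,\dots,q_n)$ of $Q$. We put $\pi[k]=\tau(\dia aq_k)$.

A \emph{node} is a sequence of positions $x=(\pi_1,\dots,\pi_n,\pi)$ with $|\pi[k]-\pi_k[k]|\le\delta$ for all $k$. Its \emph{current position} is $\pi$, whose enumeration we denote by $\vec q_x$. Its $k$-th \emph{anchor} is $x[k]=\pi_k[k]$. We write $x^j\pi'$ for the sequence $(\pi_1,\dots,\pi_j,\pi',\dots,\pi')$ of length $n+1$. The nodes $(\pi,\dots,\pi)$ are the \emph{roots}.

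A \emph{$k$-block} is the set of all nodes with given $\pi_1,\dots,\pi_k$, if this set is non-empty. Its \emph{entry} is the sequence $(\pi_1,\dots,\pi_k,\pi_k,\dots,\pi_k)$.
\end{definition}

The position $\pi_k$ records the last checkpoint of the $k$-th oldest formula.

\begin{definition}[Arc]
Let $x$ have current position $\pi=(\tau,a,\vec q)$. Each arc from $x$ has \emph{values} $y_1,\dots,y_n\in I$ and a \emph{depth} in $\{0,\dots,n\}$. There are two kinds.

For $\sigma\in S\cup\{\dagger\}$, the \emph{step arc} $(x,\sigma)$ has values $y_k=\sigma(q_k)$, or $y_k=0$ if $\sigma=\dagger$. The index $k$ \emph{jumps} if $|y_k-x[k]|>\delta$. The arc \emph{carries} $k$ if $\sigma\ne\dagger$ and $(q_1,\dots,q_k)$ makes a joint step under $\ell_\sigma$ to $k$ distinct formulas. The depth is the largest $j$ such that all $k\le j$ are carried and do not jump.

For $\sigma\in S$ and $a'\in A$, the position $\pi^{a'}$ has type $\sigma$ and action $a'$. Its enumeration first lists the formulas $q'$ with $q_k\xrightarrow{\ell_\sigma,a'}q'$, in the order of the least such $k$, and then the rest of $Q$ in a fixed order. If the depth $j$ is positive and $a'$ is the action of the joint step, the arc has target $x^j\pi^{a'}$.

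For $1\le i\le n$, the \emph{pause arc} $(x,i)$ has values $y_k=\pi[k]$, depth $i-1$ and target $x^{i-1}\pi$.
\end{definition}

If a step arc carries $k$ with action $a'$, then $\pi^{a'}[k]=y_k$. It follows that all targets are nodes. An \emph{exit} of a $k$-block is an arc of depth less than $k$ from one of its nodes. All other arcs from the block stay in it. An arc of depth less than $k$ whose target lies in a $k$-block ends at the entry of that block. A root is the entry of each block that contains it.

\begin{definition}[Fair flow]
Give each step arc a weight $w\ge0$. Give the pause arc $(x,i)$ a weight equal to $K$ times the total weight of the step arcs from $x$ whose least jumping index is $i$. The weights form a \emph{fair flow} if:
\begin{itemize}
\item[(F1)] the weight leaving a node equals the weight of the arcs of positive depth entering it, plus $1$ if the node is a root;
\item[(F2)] for every $k$-block, with common $k$-th anchor $x[k]$, summing over its exits $e$ gives
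\[
\Bigl|\sum_ew(e)\,(y_k(e)-x[k])\Bigr|\le\zeta\sum_ew(e).
\]
\end{itemize}
\end{definition}

\begin{lemma}[Existence of flows]\label{lem:flow}
There is a fair flow.
\end{lemma}
\begin{proof}
Suppose not. We will refute a type in $S$. The conditions form a finite linear system with rational coefficients in the weights of the step arcs. Farkas' lemma gives a rational $W(x)$ for each node and a rational multiplier for each block, with the properties below. We write $\nu_{x,k}$ for the multiplier of the $k$-block of $x$; it is the difference of the non-negative multipliers of the two inequalities in (F2). For an arc $e$ of depth $j$ from $x$ to $x'$ put
\[
\Delta(e)=W(x')-W(x)+\sum_{k>j}\bigl(\nu_{x,k}(y_k(e)-x[k])-\zeta|\nu_{x,k}|\bigr),
\]
where $W(x')$ is read as $0$ if $j=0$. The properties are:
\begin{itemize}
\item some root $x$ has $W(x)>0$;
\item a step arc $e$ from $x$ has $\Delta(e)\ge0$ if no index jumps, and $\Delta(e)+K\Delta(x,i)\ge0$ if $i$ is its least jumping index.
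\end{itemize}
Call $x$ \emph{stable} if $\Delta(x,i)\le0$ for all $i$. All step arcs from a stable node have $\Delta\ge0$.

To each node we attach the affine function
\[
g_x(v)=W(x)-\sum_{k=1}^n\bigl(\nu_{x,k}(v_k-x[k])-\tfrac\zeta2|\nu_{x,k}|\bigr)\qquad(v\in I^n).
\]
Let $e$ be an arc of depth $j$ from $x$, and let $|v_k-y_k(e)|\le\zeta/4$ for all $k>j$. Comparing the terms of $g_x$ with those of $\Delta(e)$ gives
\begin{equation}\label{eq:zero}
g_x(v)\le-\Delta(e)\qquad\text{if }j=0.
\end{equation}
If $j>0$, let $x'$ be the target, let $v'_k=v_k$ for $k\le j$, and let $|v'_k-x'[k]|\le\zeta/4$ for $k>j$. The terms with $k\le j$ in $g_x(v)$ and $g_{x'}(v')$ agree. Each other term contributes at least $\frac\zeta4|\nu_{x',k}|$ to $g_{x'}(v')$. So the same comparison gives
\begin{equation}\label{eq:arc}
g_x(v)\le g_{x'}(v')-\Delta(e)-\mathrm{sl}(e),\qquad\text{where }\ \mathrm{sl}(e)=\tfrac\zeta4\sum_{k>j}\bigl(|\nu_{x,k}|+|\nu_{x',k}|\bigr).
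\end{equation}
If the \emph{slack} $\mathrm{sl}(e)$ is zero, then $g_{x'}=g_x+\Delta(e)$ as functions. Fix a rational $\kappa>0$ below all non-zero slacks. Note that $g_x(0)\le0$ for stable $x$, by \eqref{eq:zero} for the arc $(x,\dagger)$.

From any node we can follow pause arcs with $\Delta>0$ until we reach a stable node or take an arc of depth $0$. We call this \emph{settling}. It terminates: the current position $\pi$ does not change, and by \eqref{eq:arc} the value of $g$ at $(\pi[k])_k$ strictly increases.

\emph{Claim: Let $c\ge0$ be rational. If $\Gamma\vdash g_x(\vec q_x)\le c+\kappa$ for all stable $x$, then $\Gamma\vdash g_x(\vec q_x)\le c$ for all stable $x$.}

Fix a stable node, and let $g$ be its affine function. If $g$ is constant, then $g=g(0)\le0$. Otherwise let $d$ be the last coordinate on which $g$ depends. The set $C=\{v\in I^d\mid g(v)\le c\}$ is convex and contains $0$. Let $\mathcal R$ consist of the initial $d$-tuples of $\vec q_x$, for all stable $x$ such that $g_x-g$ is a non-negative constant. We check the hypothesis of Lemma~\ref{lem:inv}.

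Take such an $x$ and an atom $\ell$. For each $\sigma\in S$ with $\ell_\sigma=\ell$, follow the arc $(x,\sigma)$ and, if its depth is positive, settle its target. All arcs on this path have $\Delta\ge0$. For an assignment near $\sigma$, the inequalities \eqref{eq:zero} and \eqref{eq:arc} apply along the path. We use the values of $\vec q_x$ at $x$, and the values of $\dia{a'}\vec q_{x'}$ at each later node $x'$, where $a'$ is the action of the joint step. There are three cases.
\begin{enumerate}
\item The path ends with an arc of depth $0$. Then $g_x(\vec q_x)\le0$ near $\sigma$.
\item The path ends at a stable node $x^*$, and some arc has non-zero slack. Since $g_{x^*}(0)\le0$, the hypothesis and (Conv) give $\Gamma\vdash g_{x^*}(\dia{a'}\vec q_{x^*})\le c+\kappa$. With this formula as a further premise of (Prop), we get $g_x(\vec q_x)\le c$ near $\sigma$.
\item The path ends at a stable node $x^*$, and all slacks are zero. Then $g_{x^*}-g_x$ is a non-negative constant. The arc $(x,\sigma)$ has depth at least $d$, because $\nu_{x,d}\ne0$. So the initial $d$-tuple of $\vec q_x$ makes a joint step under $\ell$ to that of $\vec q_{x^*}$, which lies in $\mathcal R$.
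\end{enumerate}
If case 3 occurs for some $\sigma$, alternative (a) of Lemma~\ref{lem:inv} holds. Otherwise (b) holds by (Prop), since $g\le g_x$. This proves the Claim.

The hypothesis of the Claim holds by (Prop) when $c$ is a large multiple of $\kappa$. Descending to $c=0$ and applying (Conv), we obtain $\Gamma\vdash g_x(\dia a\vec q_x)\le0$ for all stable $x$ and all $a$.

Finally take a root $x$ with $W(x)>0$ and position $(\tau,a,\vec q)$. Near $\tau$ we have $g_x(\dia a\vec q)\ge W(x)>0$. Settling $x$ and using \eqref{eq:zero}, \eqref{eq:arc} and the inequalities just derived, we also get $g_x(\dia a\vec q)\le0$ near $\tau$. So $\tau$ is refuted, contrary to $\tau\in S$.
\end{proof}

\subsection{From flows to finite models}

Fix a fair flow. A node is \emph{live} if it can be reached from a root along arcs of positive weight. By (F1), a live node has positive outgoing weight. We consider the random walk that chooses arcs in proportion to their weights.

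\begin{lemma}\label{lem:block}
Let $B$ be a $k$-block that contains a live node. From every live node of $B$, the walk almost surely takes an exit of $B$. From the entry of $B$, the first exit is distributed in proportion to the weights of the exits.
\end{lemma}
\begin{proof}
For $x\in B$, let $\iota(x)$ be the weight leaving $x$ minus the weight entering $x$ along arcs of depth at least $k$. By (F1), $\iota$ vanishes except at the entry $x_0$. Summing over $B$ shows that $\iota(x_0)$ is the total weight of the exits. A path from a root to a live node of $B$ either starts at $x_0$ and takes no exit, or arrives at $x_0$ by an arc of depth less than $k$ and takes no exit afterwards. Since pause arcs of depth $0$ end at roots, (F1) gives $\iota(x_0)>0$ in both cases.

For an exit $e$, let $P_e(x)$ be the probability that the first exit from $x$ is $e$. Multiply the one-step equation for $P_e(x)$ by the weight leaving $x$, and sum over the nodes of $B$ where this weight is positive. The result is $\iota(x_0)P_e(x_0)=w(e)$. This proves the second assertion. It also shows that an exit is taken almost surely from $x_0$, and hence from every node that $x_0$ reaches without an exit.
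\end{proof}

\begin{definition}[Flow model]
The states are the types $\tau\in S$ and the step arcs $(x,\sigma)$ of positive weight with $x$ live and $\sigma\ne\dagger$. The type $\tau_s$ of such a state $s$ is $\tau$ or $\sigma$, respectively, and it determines the values of the primitive tests and variables in $Q$.

For each $a'\in A$, the state has a live node $N(s,a')$. For $s=\tau$ this is any root with type $\tau$ and action $a'$. For $s=(x,\sigma)$ it is the target of the arc, if the depth is positive and $a'$ is the action of the joint step. Otherwise it is the root with position $\pi^{a'}$.

The subdistribution $\gamma_{a'}(s)$ is the law of the first step arc of the walk from $N(s,a')$, with the arcs $(x,\dagger)$ omitted. Other symbols are interpreted arbitrarily.
\end{definition}

At each live node a step arc is chosen with probability at least $1/(K+1)$, so the first step arc exists almost surely.

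The \emph{$k$-walk} from a live node is the random walk that stops after the first step arc that does not carry $k$. After a step arc $s$ that carries $k$ with action $a'$, it continues from $N(s,a')$. Its \emph{checkpoints} are its arcs of depth less than $k$; these include the last arc. Let $U$ be their number, and let $Y_1,Y_2,\dots$ be their $k$-th values.

\begin{lemma}\label{lem:walk}
For the $k$-walk from a live node $x$ with current position $\pi$, we have $\Ex U\le M$ and $|\Ex Y_U-\pi[k]|\le4\delta$.
\end{lemma}
\begin{proof}
If the walk continues after its $t$-th checkpoint, it is at the entry of a $k$-block with anchor $Y_t$. By Lemma~\ref{lem:block} and (F2), the conditional mean of $Y_{t+1}-Y_t$ then has absolute value at most $\zeta$. Put $U'=\min(U,m)$ for an integer $m\ge1$. Then
\begin{equation}\label{eq:var}
\Ex\sum_{t<U'}(Y_{t+1}-Y_t)^2=\Ex\bigl(Y_{U'}^2-Y_1^2\bigr)-2\,\Ex\sum_{t<U'}Y_t(Y_{t+1}-Y_t)\le1+2\zeta\,\Ex U'.
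\end{equation}
We show by induction on $k$ that $\Ex U\le M_k$, where $M_k=6G(2^k-1)$. Each checkpoint is of one of four kinds: the last arc; an arc of depth less than $k-1$; a step arc with least jumping index $k$; or a pause arc with index $k$.

For $k>1$ the $k$-walk is an initial part of the $(k-1)$-walk. So the second kind contributes at most $M_{k-1}$ in expectation, and it is absent for $k=1$. Let $J$ count the third kind among the first $U'$ checkpoints. If such an arc is checkpoint $t+1$ with $t\ge1$, then $|Y_{t+1}-Y_t|>\delta$. Hence $\Ex J\le1+K^2(1+2\zeta\,\Ex U')$ by \eqref{eq:var}. At every node the fourth kind is exactly $K$ times as likely as the third, so it contributes $K\,\Ex J$. Altogether,
\[
\Ex U'\le1+M_{k-1}+(K+1)\,\Ex J\le M_{k-1}+3G+2\zeta G\,\Ex U'.
\]
Since $2\zeta G\le\frac12$, we get $\Ex U'\le2M_{k-1}+6G=M_k$. Letting $m\to\infty$ gives $\Ex U\le M_k\le M$.

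It follows that $|\Ex Y_U-\Ex Y_1|\le\zeta M=\delta$. The value $Y_1$ is within $\delta$ of $x[k]$, unless the first checkpoint is a step arc at which $k$ jumps. At every node, the pause arcs of depth less than $k$ weigh at least $K$ times as much as the step arcs at which $k$ jumps. So the exception has probability at most $1/K=\delta$, and $|\Ex Y_1-x[k]|\le2\delta$. Finally, $|x[k]-\pi[k]|\le\delta$.
\end{proof}

\begin{lemma}[Approximate truth lemma]\label{lem:truth}
There is a constant $c_Q$, depending only on $Q$, such that $|\sem q(s)-\tau_s(q)|\le c_Q\delta$ for all $q\in Q$ and all states $s$ of the flow model.
\end{lemma}
\begin{proof}
The \emph{run} of $q$ from $s$ is the following process. If $q\xrightarrow{\ell,a}q'$ under the atom $\ell$ of $s$, it continues with $q'$ at a state drawn from $\gamma_a(s)$, and is lost with the remaining probability. Otherwise it ends. Give the run the payoff $\sem\chi(s')$ if it halts with $\chi$ at $s'$, and $0$ in all other cases. The expected payoff is $\sem q(s)$. Indeed, the expected payoffs are the least solution of the one-step equations, and the functions $\sem q$ solve these equations. The reverse inequality follows from soundness and Lemma~\ref{lem:ind}, with fresh variables $\theta_q$ interpreted as the expected payoffs.

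Let $\tilde q(s)$ be the expected payoff when $\sem\chi(s')$ is replaced by $\tau_{s'}(\chi)$. If $q$ halts or fails at $s$, then $\tilde q(s)=\tau_s(q)$. Suppose that $q$ steps with action $a$ to the $k$-th formula of the enumeration of $N(s,a)$. We show $|\tilde q(s)-\tau_s(q)|\le4k\delta$ by induction on $k$.

The current position $\pi$ of $N(s,a)$ has $\pi[k]=\tau_s(q)$. The step arcs of the $k$-walk from $N(s,a)$ are the successive states of the run, and the formula of the run stays at index $k$. The walk stops almost surely. If its last arc is of the form $(x,\dagger)$, then the payoff and $Y_U$ are both $0$. Otherwise the last arc is a state $s'$, reached with some formula $q''$, and $Y_U=\tau_{s'}(q'')$. This arc does not carry $k$. So $q''$ halts, fails, or steps with some action $a'$ to a formula of index less than $k$ in $N(s',a')$. The induction hypothesis gives $|\tilde q(s)-\Ex Y_U|\le4(k-1)\delta$, and Lemma~\ref{lem:walk} completes the induction.

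Put $\mathrm{err}(q)=\max_s|\sem q(s)-\tau_s(q)|$. A run of $q$ can halt only with the formula $\chi$ obtained from $q$ by removing the leading modalities. Hence $\mathrm{err}(q)\le4n\delta+\mathrm{err}(\chi)$. Variables and primitive tests have error $0$. The error of $c(\vec\phi)$ is at most the Lipschitz constant of $c$ times the largest error of the $\phi_i$. The lemma follows by induction on rank.
\end{proof}

Proposition~\ref{prop:model} follows from \eqref{eq:types} and Lemma~\ref{lem:truth}, by choosing $K\ge(c_Q+1)/\varepsilon$.

\begin{theorem}\label{thm:global}
For $\D$ over $\PL$, formulas $\xi,\phi$ and rationals $0\le r<1$ and $0<u\le1$, the following are equivalent.
\begin{enumerate}
\item Every model with $\inf\sem\xi>r$ has $\sem\phi\ge u$ at all states.
\item Every finite model with $\sem\xi>r$ at all states has $\sem\phi\ge u$ at all states.
\item For all rationals $r',u'\in I$ with $r'>r$ and $u'<u$, we have $\xi\ge r'\vdash\phi\ge u'$.
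\end{enumerate}
\end{theorem}
\begin{proof}
Item 3 implies item 1 by soundness, and item 1 implies item 2. If item 3 fails for $r'$ and $u'$, then Proposition~\ref{prop:model} with $\varepsilon<\min(r'-r,u-u')$ gives a counterexample to item 2.
\end{proof}

\section{Limits of Completeness}

We keep $\D$ and $\PL$, and show that two of our restrictions are necessary. A \emph{probabilistic automaton} has states $1,\dots,m$, initial state $1$, a set $F$ of accepting states, and a rational stochastic matrix $P_\sigma$ for each letter $\sigma$ of a finite alphabet. Its \emph{value} is the supremum of the acceptance probabilities of finite words. We use the following theorem of Madani, Hanks and Condon \cite{MHC}, which builds on \cite{CL}: given an automaton whose value is either at most $\frac14$ or greater than $\frac34$, it is undecidable which case holds.

Call a relation $\Vdash$ between formulas \emph{roughly adequate} if, for all $\xi$ and $\phi$,
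\[
\xi\models\phi\le\tfrac14\quad\Longrightarrow\quad\xi\Vdash\phi\le\tfrac12\quad\Longrightarrow\quad\xi\models\phi\le\tfrac12 .
\]
\emph{Probabilistic choice} is the program operation $\alpha+_r\beta$, for rational $r\in I$, with $\sem{\alpha+_r\beta}=r\sem\alpha+(1-r)\sem\beta$. It is a pointwise operation in the sense of \cite{HK}.

\begin{theorem}\label{thm:limits}
For $\D$ over $\PL$, no recursively enumerable relation is roughly adequate. If probabilistic choice is added to the programs, this remains true when the premise $\xi$ is restricted to the constant $1$.
\end{theorem}
\begin{proof}
From an automaton we compute $\xi$ and $\phi$ such that the supremum of $\sem\phi$, over all models that validate $\xi$, is the value of the automaton. This suffices. We could otherwise decide the problem above by enumerating $\Vdash$ while searching for a word accepted with probability greater than $\frac34$.

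For the first assertion, take exclusive and exhaustive guards $b_\sigma$, one for each letter and one for an end marker $\#$. Let $\xi$ be the conjunction of the following conditions:
\begin{itemize}
\item under $b_\sigma$ with $\sigma\ne\#$, we have $p_i=\sum_jP_\sigma(i,j)\dia ap_j$ for all $i$;
\item under $b_\#$, we have $p_i=1$ for $i\in F$ and $p_i=0$ for $i\notin F$;
\item $\dia{\while{\neg b_\#}a}1=1$.
\end{itemize}
In a model that validates $\xi$, the random $a$-path almost surely spells a finite word before it meets $\#$. Iterating the equations shows that $\sem{p_1}$ is the expected acceptance probability of this word. Conversely, each word gives a model that consists of a single path. So we may take $\phi=p_1$.

For the second assertion, take exclusive and exhaustive guards $b_{\sigma,i}$, where $\sigma$ is a letter or $\#$ and $1\le i\le m$. Put $b_\#=\bigvee_ib_{\#,i}$. The \emph{code} of a word is obtained by appending $\#$ and replacing each symbol $\sigma$ by $(\sigma,1)\cdots(\sigma,m)$. Define
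\[
\begin{array}{rcl}
\mathit{check}&=&(\while{\neg b_\#}{\beta});\ b_{\#,1}?;a;\cdots;a;b_{\#,m}?\,,\\[1mm]
\mathit{sim}&=&(\while{\neg b_\#}{\beta'});\ \bigl(\bigvee_{i\in F}b_{\#,i}\bigr)?\,.
\end{array}
\]
At a state labelled $(\sigma,i)$, the program $\beta$ runs $b_{\sigma,1}?;a;\cdots;b_{\sigma,m}?;a$. The program $\beta'$ chooses $j$ with probability $P_\sigma(i,j)$ and runs $a$ exactly $m-i+j$ times. Thus the state of the automaton is stored as a position within the current segment of the code.

We may sample the $a$-path first, independently of the choices in $\beta'$. Then $\mathit{check}$ succeeds exactly if the path begins with a code. On such a path, $\mathit{sim}$ succeeds with the acceptance probability of the coded word. Hence $\phi=\max(0,\dia{\mathit{sim}}1+\dia{\mathit{check}}1-1)$ never exceeds the value of the automaton. At the start of a single coded path it equals the acceptance probability of the word.
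\end{proof}

\section{Conclusion}

For while programs with Boolean guards over a tame monad, Park induction and one-step reasoning prove all valid real-valued formulas. Three questions remain open.

Firstly, Theorem~\ref{thm:global} is proved only for subdistributions and piecewise linear connectives. Its proof uses linear duality, and we do not know whether it extends to Markov decision processes or to games.

Secondly, tameness is a sufficient condition. We do not know whether its second clause is also necessary for the completeness of Park's rule, when hulls are definable.

Finally, Theorem~\ref{thm:limits} shows that the pointwise operations of \cite{HK} cannot all be admitted in the real-valued setting. It would be useful to determine, for a given monad, which of them can.

\begin{thebibliography}{99}
\small

\bibitem{CK} M.~Chodil \& A.~Ku\v{c}era (2025): \emph{The satisfiability and validity problems for probabilistic computational tree logic are highly undecidable}. arXiv:2504.19207.

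\bibitem{CL} A.~Condon \& R.~J.~Lipton (1989): \emph{On the complexity of space bounded interactive proofs}. In: Proceedings of FOCS 1989.

\bibitem{EKVY} K.~Etessami, M.~Kwiatkowska, M.~Y.~Vardi \& M.~Yannakakis (2008): \emph{Multi-objective model checking of Markov decision processes}. Logical Methods in Computer Science 4(4).

\bibitem{Fel} Y.~A.~Feldman (1984): \emph{A decidable propositional dynamic logic with explicit probabilities}. Information and Control 63, pp.~11--38.

\bibitem{FL} M.~J.~Fischer \& R.~E.~Ladner (1979): \emph{Propositional dynamic logic of regular programs}. Journal of Computer and System Sciences 18, pp.~194--211.

\bibitem{FMM} R.~Furber, R.~Mardare \& M.~Mio (2020): \emph{Probabilistic logics based on Riesz spaces}. Logical Methods in Computer Science 16(1). arXiv:1903.09463.

\bibitem{GRS} P.~Guasoni, M.~R\'asonyi \& W.~Schachermayer (2008): \emph{Consistent price systems and face-lifting pricing under transaction costs}. Annals of Applied Probability 18(2), pp.~491--520.

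\bibitem{GH} Y.~Gurevich \& L.~Harrington (1982): \emph{Trees, automata, and games}. In: Proceedings of STOC 1982.

\bibitem{HK} H.~H.~Hansen \& C.~Kupke (2015): \emph{Weak completeness of coalgebraic dynamic logics}. In: Proceedings of FICS 2015, EPTCS. arXiv:1509.03017.

\bibitem{HP} H.~H.~Hansen \& W.~Poiger (2025): \emph{Many-valued coalgebraic dynamic logics: Safety and strong completeness via reducibility}. arXiv:2512.22851.

\bibitem{Koz} D.~Kozen (1985): \emph{A probabilistic PDL}. Journal of Computer and System Sciences 30(2), pp.~162--178.

\bibitem{KP} D.~Kozen \& R.~Parikh (1981): \emph{An elementary proof of the completeness of PDL}. Theoretical Computer Science 14, pp.~113--118.

\bibitem{LM} C.~Lucas \& M.~Mio (2021): \emph{Free modal Riesz spaces are Archimedean: a syntactic proof}. In: Proceedings of RAMiCS 2021.

\bibitem{MHC} O.~Madani, S.~Hanks \& A.~Condon (2003): \emph{On the undecidability of probabilistic planning and related stochastic optimization problems}. Artificial Intelligence 147, pp.~5--34.

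\bibitem{MP} K.~Manoorkar \& W.~Poiger (2026): \emph{Propositional dynamic logic with program costs}. arXiv:2611.02971.

\bibitem{Roc} R.~T.~Rockafellar (1970): \emph{Convex Analysis}. Princeton University Press.

\bibitem{PGKAT} W.~R\'o\.zowski, T.~Kapp\'e, D.~Kozen, T.~Schmid \& A.~Silva (2023): \emph{Probabilistic guarded KAT modulo bisimilarity: Completeness and complexity}. arXiv:2305.01755.

\bibitem{RS} W.~R\'o\.zowski \& A.~Silva (2023): \emph{A completeness theorem for probabilistic regular expressions}. arXiv:2310.08779.

\bibitem{SV} L.~Schr\"oder \& Y.~Venema (2010): \emph{Completeness of flat coalgebraic fixpoint logics}. arXiv:1004.2717.

\bibitem{Sed} I.~Sedl\'ar (2020): \emph{Finitely-valued propositional dynamic logic}. In: Advances in Modal Logic 2020. arXiv:2012.12133.

\end{thebibliography}

\end{document}
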